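# Defenders Come in Pairs: Worst-Case Feedback Efficiency of Sequential Preference Ranking with Limited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning from human feedback (RLHF) pays for every preference label with human attention. Sequential preference ranking lowers this cost: the annotator remembers a defender trajectory and compares it with new challengers, and further labels follow by transitivity. However, the existing protocols guarantee only one label per query in the worst case. We study how many labels can be guaranteed when the annotator remembers $k$ trajectories. We assume noiseless answers that follow a total order, a worst-case arrival order, and that a forgotten trajectory is never shown again.

For every fixed $k$, we prove that the optimal number of labels per query after $N$ queries is $N^{1-1/(\lfloor k/2\rfloor+1)}$ up to a polylogarithmic factor. The exponent therefore improves only with every second defender. The bound is tight up to constants for even $k$, and the optimum for $k=3$ is $\Theta(\sqrt{N\log N})$. Efficiency linear in $N$ requires $\Omega(\log N)$ defenders, and $O(\log N)$ suffice. The same proofs determine, to the same precision, how far from both extremes an item selected by a deterministic one-pass comparison algorithm with $k$ registers can be guaranteed to lie.

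## 1 Introduction

Reward functions are hard to write by hand, so RLHF learns them from comparisons between trajectories [1, 2]. The annotator then limits the process in two ways. Only a limited number of questions can be asked, and only a few trajectories can be kept in mind at once.

Hwang *et al.* [3] address both limits with SeqRank. The annotator remembers one *defender* and compares it with each new *challenger*, and the learner augments the answers by transitivity. They measure the gain by *feedback efficiency*, the number of labeled pairs per query. Their two protocols have constant efficiency in random order and efficiency exactly one in the worst case [3, Table 1].

This leaves open how much efficiency a given amount of memory can guarantee. Random order hides the question. In that setting, keeping the first trajectory forever already gives expected efficiency about $N/6$, since each trajectory below it is ranked against each trajectory above it. But trajectories produced by a policy that is learning from the answers need not arrive in random order. They may all fall on one side of a defender, or concentrate between two defenders.

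We determine the worst-case exponent for every fixed memory size. The key idea of the protocol is to store progress in a *pair* of defenders and to nest such pairs at several time scales. The key idea of the converse is that an adversary can erase progress unless the protocol guards it on both sides. Each time scale thus costs two defenders.

Under the assumptions of Section 3, our contributions are as follows:

- We give a protocol, BracketRank, with worst-case efficiency $\Omega(N^{h/(h+1)})$ using $2h$ defenders, for every fixed $h\ge1$. One more defender gains a factor $(\log N)^{1/(h+1)}$.
- We prove that BracketRank is optimal up to a constant for every fixed even $k$ and for $k=3$, and up to a polylogarithmic factor for fixed odd $k\ge5$. No protocol with one defender exceeds efficiency one.
- We show that $\Theta(\log N)$ defenders are necessary and sufficient for linear efficiency, and we transfer the bounds to deterministic one-pass selection.

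## 2 Related Work

**Reinforcement Learning from Human Feedback.** Christiano *et al.* [1] learn rewards from pairwise comparisons, and Lee *et al.* [2] reduce the feedback needed through pre-training and relabeling. We take the defender–challenger format and the efficiency measure from Hwang *et al.* [3]. Their sequential and root protocols are two instances of our case $k=1$. Relations implied by transitivity have also been counted for non-adaptive comparison graphs, by Alon and Azar [4] and by Bollobás and Brightwell [5]. Those works restrict adaptivity rather than memory.

**Selection with Limited Storage.** Munro and Paterson [6] introduced selection from a stream with few stored items. Greenwald and Khanna [7] approximate all ranks among $n$ items within $\varepsilon n$ while storing $O(\varepsilon^{-1}\log(\varepsilon n))$ items. Cormode and Veselý [8], following Hung and Ting [9], proved this optimal for deterministic comparison-based summaries. These results concern small $\varepsilon$ and at least logarithmic memory. Munro and Raman [10] and Raman and Ramnath [11] select with constant storage, but they reread the input. We know of no earlier determination of the one-pass exponent for constant memory.

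Several of our tools come from this literature. Our counts $L$ and $U$ are the rank bounds of [7]. Enclosing a range by two stored items appears in [6, 10, 11]. Recursively placing new items inside one gap is the adversary technique of [8, 9]. Our switching and epoch arguments are what yield the cost of two defenders per scale.

## 3 Inferring Preferences with Limited Memory

As in [3], the annotator is deterministic and prefers the trajectory with the larger reward. We make the following assumptions:

**(Completeness and Transitivity)** All answers follow one strict total order.

**(Limited Memory)** At each step a fresh challenger is shown. The protocol may query any pairs among the challenger and the current defenders. It then keeps at most $k$ of these trajectories as defenders, and the others are never queried again. Every trajectory shown takes part in some query. The learner's record of past answers is unrestricted.

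**(Arbitrary Order)** Nothing is assumed about the order in which trajectories arrive.

Write $v\preceq w$ if $v=w$ or the answers imply by transitivity that $w$ is preferred to $v$. A pair of distinct trajectories related in this way is *labeled*.

***Definition* 1.** *The **worst-case feedback efficiency** $\eta_k(N)$ is the largest $\eta$ such that some deterministic protocol with $k$ defenders and at most $N$ queries labels at least $\eta N$ pairs for every order.*

For a trajectory $w$, let
$$L(w)=|\{v:v\preceq w\}|,\qquad U(w)=|\{v:w\preceq v\}|.$$
Defenders $s_1\prec\dots\prec s_m$ determine $m+1$ *gaps*. The gap between $s_i$ and $s_{i+1}$ has *coordinates* $(\ell,u)=(L(s_i),U(s_{i+1}))$ and *value* $\ell+u$. The bottom gap has $\ell=0$, and the top gap has $u=0$. Locating a challenger in a gap labels $\ell+u$ new pairs.

Throughout, $\log$ has base 2 and $h=\lfloor k/2\rfloor$.

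## 4 BracketRank

A *$\theta$-bracket* is a set of one or two defenders, in known order, all of whose gaps have value at least $\theta$. When a routine builds a bracket, we count only the trajectories shown during that routine.

BracketRank spends at most half of its queries on building a bracket. It then compares every further challenger with the member that maximizes $\min(L,U)$. The bracket comes from one of two base routines, followed by $h-1$ liftings.

**Two defenders.** Read $d$ blocks of $d$ trajectories. One defender holds the minimum of the current block. The other holds the largest minimum of a finished block, and it is the output.

**Three defenders.** Let $\varepsilon=(\ln d)/(2d)$ and $m_i=\lceil\varepsilon d(1+\varepsilon)^i\rceil$. The routine proceeds in rounds.

A round starts by setting $z$ to the maximum of $m_0$ challengers and a counter to 1. Each further challenger is compared with $z$.

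- If it is above $z$, forget it and increment the counter.
- Otherwise add it to the current block, whose maximum is held by a second defender. When block $i=1,2,\dots$ reaches size $m_i$, replace $z$ by its maximum and increment the counter.

The round ends when the counter reaches $d$. Its *credit* is $m_j$, where $j$ is the number of replacements. The third defender holds the largest final $z$ over all rounds. It is output once the total credit reaches $d$.

**Lifting with two more defenders.** Given a routine for a $d$-bracket and an integer $B\ge2$, start with $A=\emptyset$ and repeat the following $B$ times.

1. Run the routine on fresh trajectories to obtain $A'$, and sort $A\cup A'$.
2. Locate each of $2Bd$ further challengers among $A\cup A'$, and forget it.
3. Choose a gap $J$ such that at most $Bd$ of these challengers lie in lower gaps and at most $Bd$ lie in higher gaps. Keep only the endpoints of $J$, as the new $A$.

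### 4.1 Feedback Efficiency of the Algorithm

***Theorem* 1.** *For every fixed $h\ge1$, BracketRank achieves*
$$\eta_{2h}(N)=\Omega\big(N^{h/(h+1)}\big),\qquad \eta_{2h+1}(N)=\Omega\big(N^{h/(h+1)}(\log N)^{1/(h+1)}\big).$$

The theorem rests on two lemmas. All proofs are in the supplementary material below.

***Lemma* 1.** *For $d\ge8$, the two-defender routine builds a $d$-bracket from $d^2$ trajectories. The three-defender routine builds one from at most $16d^2/\ln d+8d^{3/2}$ trajectories.*

***Lemma* 2.** *Suppose that $k\ge2$ defenders build a $d$-bracket from at most $n_0$ trajectories. Then $k+2$ defenders build a $Bd$-bracket from at most $B(n_0+2Bd)$ trajectories.*

Each lifting multiplies the value by $B$, but it only adds $2B$ to the number of trajectories spent per unit of value.

### 4.2 Optimality of the Algorithm

***Theorem* 2.** *We have $\eta_1(N)=1$. For every fixed $h\ge1$,*
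$$\eta_{2h}(N)=O\big(N^{h/(h+1)}\big),\qquad \eta_{2h+1}(N)=O\big(N^{h/(h+1)}(\log N)^{h/2}\big).$$

| Defenders $k$ | Worst-case feedback efficiency |
|---|---|
| 1 (includes both protocols of [3]) | $1$ |
| 2 | $\Theta(N^{1/2})$ |
| 3 | $\Theta((N\log N)^{1/2})$ |
| 4 | $\Theta(N^{2/3})$ |
| 5 | $N^{2/3}(\log N)^{\Theta(1)}$ |
| $2h$, $h$ fixed | $\Theta(N^{h/(h+1)})$ |
| $C\log N$, $C$ a large constant | $\Theta(N)$ |

Table 1: **Memory and feedback efficiency** under the assumptions of Section 3.

The adversary places each challenger in a gap with small coordinates. Informally, it *holds $(a,b)$ for $T$ steps* if it can keep using gaps with $\ell\le a$ and $u\le b$ for that long. The induction needs unequal $a$ and $b$.

Put $M=\max(a,b)$, $\mu=\min(a,b)$ and $\Lambda=\log(M+2)$, and define
$$f_2=1,\qquad f_{2h}=M^{1-\frac5{4h}}\mu^{\frac1{4h}}\quad(h\ge2),\qquad f_{2h+1}=M^{1-\frac1h}\Lambda^{\frac{h+1}2}\quad(h\ge1).$$
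Each $f_k(a,b)$ is symmetric and nondecreasing in both arguments.

***Lemma* 3.** *For every $k\ge2$ there is a constant $C_k$ such that, for all $a,b>0$, the adversary holds $(a,b)$ for $ab/(C_kf_k(a,b))$ steps against $k$ defenders.*

The proof removes two defenders at a time. If no defender has large $U$, the adversary moves to the bottom gap and erases $\ell$. If no defender has large $L$, relative to the time elapsed, it moves to the top gap and erases $u$. Otherwise two defenders are tied up, and only $k-2$ are available at shorter time scales.

**Growing memory.** A separate argument gives constants that do not depend on $k$.

***Theorem* 3.** *For all $k\ge1$ and $N\ge2$, we have $\eta_k(N)\le128N^{1-1/(k+1)}$. There are absolute constants $c,C>0$ such that $\eta_k(N)\ge cN$ whenever $k\ge C\log N$.*

The second statement is a short consequence of [7]. The upper bounds in Theorems 2 and 3 also hold, with probability one, for randomized protocols when the adversary may observe which defenders are kept.

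## 5 Application to One-Pass Selection

Consider deterministic comparison-based algorithms that read $n$ distinct items once and retain at most $k$ of them between arrivals. Let $D_k(n)$ be the largest $D$ such that some such algorithm always outputs an item whose rank from each end is at least $D$.

***Corollary* 1.** *For fixed $k\ge2$, the bounds of Theorems 1 and 2 hold with $D_k(n)$ and $n$ in place of $\eta_k(N)$ and $N$. For all $k\ge1$, we have $D_k(n)\le32n^{1-1/(k+1)}+1$.*

For example, two, three and four registers give $\Theta(\sqrt n)$, $\Theta(\sqrt{n\log n})$ and $\Theta(n^{2/3})$, respectively. Guaranteeing $D\ge\delta n\ge2$ requires $k+1\ge\log n/\log(64/\delta)$. Logarithmic memory is thus needed even to avoid the most extreme one percent of the input.

## 6 Conclusion

We determined the exponent of worst-case feedback efficiency for every fixed number of defenders. With one defender, transitivity guarantees no additional labels. A second defender guarantees a factor of order $\sqrt N$, and each further pair raises the exponent. Logarithmic memory is necessary and sufficient for linear efficiency.

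**Limitations.** For odd $k\ge5$, the power of the logarithm remains open. We do not settle randomized protocols against an order fixed in advance. The model excludes noisy answers and repeated viewing. Feedback efficiency counts logically implied labels, so our results are not generalization bounds for a parametric reward model. We report no experiments.

---

# Supplementary Material

## A Proofs for Section 4.1

**Proof of Lemma 1.** A single trajectory with $L,U\ge d$ is a $d$-bracket. The output of the two-defender routine is at least all $d$ block minima and at most all $d$ members of its own block.

Now consider one round of the three-defender routine. Since $z$ only moves down, $U(z)$ is at least the counter. After $j$ replacements, $L(z)\ge m_j$. Different rounds use disjoint trajectories, so the output has $U\ge d$ and has $L$ at least the total credit.

We have $\varepsilon d\ge1$, so $m_i\le2\varepsilon d(1+\varepsilon)^i$. A round with $j$ replacements therefore has length at most
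$$d+\sum_{i=0}^{j+1}m_i\le2d(1+\varepsilon)^{j+2}\le8d(1+\varepsilon)^j.$$
This is at most $8m_j/\varepsilon$. Since $j\le d$, it is also at most $8de^{\varepsilon d}=8d^{3/2}$. The rounds before the last have total credit below $d$, and hence total length below $8d/\varepsilon=16d^2/\ln d$. ∎

**Proof of Lemma 2.** We show that after repetition $i$, every gap of $A$ has value at least $id$. This is trivial for $i=0$.

Each gap of $A\cup A'$ lies inside a gap of $A$ and inside a gap of $A'$. The trajectories counted for these two gaps come from different repetitions. Hence its value is at least $(i-1)d+d$, and this applies in particular to $J$.

If $J$ has a lower endpoint $s$, then at least $Bd$ challengers from step 2 lie above $s$. The new bottom gap thus has value $U(s)\ge Bd\ge id$. The new top gap is symmetric.

Step 1 uses at most $k+2$ defenders, and step 2 uses at most four. ∎

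**Proof of Theorem 1.** Let $n=\lfloor N/10\rfloor$.

For $k=2h$, start from the two-defender routine with $d=B$ and lift $h-1$ times. This gives value $\theta=B^h$ from at most $(2h-1)B^{h+1}$ trajectories. Take $B=\lfloor(n/2h)^{1/(h+1)}\rfloor$.

For $k=2h+1$, start from the three-defender routine with $d=\lceil B\log B\rceil$, which uses $O(Bd)$ trajectories. Lifting $h-1$ times gives $\theta=B^{h-1}d$ from $O(hB\theta)$ trajectories. Take $B$ to be a sufficiently small constant times $(n/\log n)^{1/(h+1)}$, rounded down.

In both cases at most $n$ trajectories are shown, and $\theta$ has the order stated in the theorem. The base routines use at most three queries per trajectory. In a lifting, sorting takes at most four queries, as does each challenger in step 2. The total is at most $5n\le N/2$.

Every $\theta$-bracket contains a trajectory with $L,U\ge\theta/2$. This is clear for a single defender. For $s\prec z$, it follows from $U(s)\ge\theta$, $L(z)\ge\theta$ and $L(s)+U(z)\ge\theta$. Each of the remaining queries, at least $N/2$ of them, therefore labels at least $\theta/2$ new pairs. ∎

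## B Proofs of Lemma 3 and Theorem 2

### B.1 The gap game

At each step of the *gap game*, the adversary names a gap and the challenger is placed in it. The protocol learns the challenger's position relative to all defenders for free. It then forgets any trajectories it wishes.

The defenders always form a chain. Hence an insertion creates no cycle and no new relation between earlier trajectories. An insertion at $(\ell,u)$ labels exactly $\ell+u$ new pairs, and the challenger gets $(L,U)=(\ell+1,u+1)$. Any linear extension of the final partial order reproduces all answers.

For the induction we allow any number of defenders, subject to a *promise*:

> $\mathrm{Cap}(m;x,y)$: after every step, at most $m$ defenders have both $L\le x$ and $U\le y$.

Having $k$ defenders is the promise $\mathrm{Cap}(k;\infty,\infty)$.

The adversary *holds $(a,b)$ for $T$ steps* under a promise if it has a strategy with the following property. After each of the steps $0,1,\dots,\lfloor T\rfloor$, provided the promise has been kept so far, it names a gap with $\ell\le a$ and $u\le b$. The next insertion, if any, goes there.

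For finite $x,y$, we say that $\mathrm{Cap}(m;x,y)$ *admits rates* $(\alpha,\beta)$ if, for some integer $1\le\tau\le\max(x,y)$, the adversary holds $(\alpha\tau,\beta\tau)$ for $\tau$ steps under it.

We use three observations freely.

- Reversing the order exchanges $L$ and $U$, so every statement has a mirror image.
- After $t$ steps, all counts are at most $t$.
- Always naming the top gap holds $(T,0)$ for $T$ steps, and always naming the bottom gap holds $(0,T)$.

To *run a strategy from a gap* $(\ell_0,u_0)$, call the current defenders below it *left* and those above it *right*. Call later trajectories *new*. Place every new trajectory above all remaining left defenders and below all remaining right defenders. Let the strategy choose its position among the new defenders, as if the game had just begun. Primes denote counts in this fresh game.

***Lemma* 4 (Nesting).** *Every new trajectory has $L\le\ell_0+L'$ and $U\le u_0+U'$. A gap $(\ell',u')$ of the fresh game is a gap of the full game with coordinates at most $(\ell_0+\ell',u_0+u')$.*

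*Proof.* An increasing chain of comparisons can leave the new trajectories only through a right defender. It can enter them only from a left defender. No right defender is below a left one. Thus a chain between new trajectories uses only new ones, and no new trajectory is below a left defender.

An old trajectory below a new one, or below a left defender, lies at or below the original lower endpoint of the gap. There are only $\ell_0$ such trajectories. This gives the bounds on $L$ and $\ell$, and the other bounds are symmetric. ∎

### B.2 One active defender

***Lemma* 5.** *For $y\ge4$ and every $T$, the adversary holds $(1+2T/y,\,1)$ for $T$ steps under $\mathrm{Cap}(1;\infty,y)$. Consequently, $\mathrm{Cap}(1;x,y)$ admits rates $(4/y,4/x)$ for $x,y\ge4$.*

*Proof.* Call a defender *active* if $U\le y$. There is at most one, and it is the top defender. We maintain an integer $\lambda$, initially 0, with two invariants:

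- Every inactive defender has $L\le\lambda$.
- The active defender $w$, if any, has $U(w)=1$ or $L(w)\le\lambda+1$.

If no defender is active, insert at the top. The challenger has $U=1$.

If $U(w)=1$, insert directly below $w$. The challenger has $L\le\lambda+1$ and $U=2$, and $w$ keeps $U=1$.

Otherwise insert above $w$. The challenger has $U=1$, and $L(w)$ is unchanged. If $w$ thereby becomes inactive, increment $\lambda$.

All insertions are above the inactive defenders, so the invariants persist. Every named gap has coordinates at most $(\lambda+1,1)$.

A trajectory starts with $U\le2$, and $U$ grows by at most one per step. To cause an increment, it must therefore be the unique active defender at the start of more than $y-2$ steps. Hence $\lambda\le T/(y-2)\le2T/y$.

For the second claim, assume $x\ge y$ by symmetry and take $\tau=\lfloor x\rfloor\ge x/2$. During $\tau$ steps the condition $L\le x$ is automatic, so the first claim applies. Finally, $1+2\tau/y\le4\tau/y$ and $1\le4\tau/x$. ∎

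### B.3 Removing the first defender

***Lemma* 6 (Switching).** *Suppose that the adversary holds $(a,b)$ for $T$ steps under $\mathrm{Cap}(k-1;\infty,b)$, and also under $\mathrm{Cap}(k-1;a,\infty)$. Then it holds $(2a,2b)$ for $T$ steps against $k$ defenders.*

*Proof.* The adversary alternates between two modes. The *top mode* runs the first strategy from a top gap with $\ell\le a$. The game starts in this mode.

After each step, check whether all defenders have $U\le b$. If so, the bottom gap has $u\le b$, and the adversary starts the mirror-image *bottom mode* there.

If not, some defender has $U>b$. By Lemma 4 with $u_0=0$, it is either old or has $U'>b$. So at most $k-1$ new defenders have $U'\le b$, and the promise of the running strategy is kept.

Coordinates are at most $(2a,b)$ in the top mode and $(a,2b)$ in the bottom mode. ∎

**Proof of Lemma 3 for $k=2$.** Under $\mathrm{Cap}(1;\infty,b)$, the adversary holds $(a,b)$ for $ab/4$ steps. This follows from Lemma 5 if $a,b\ge4$. Otherwise $ab/4\le\max(a,b)$, and always naming the top gap or the bottom gap suffices. The mirror statement and Lemma 6 give $C_2=16$. ∎

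### B.4 Removing the second defender

***Lemma* 7 (Epochs).** *Let $m\ge1$, $y\ge2$, $0<\rho\le1$ and $T\ge t_0:=\lceil y/4\rceil$. Let $\beta>0$ be a function on $[t_0,2T]$ with $t\beta(t)$ nondecreasing. Suppose that:*

1. *under $\mathrm{Cap}(m;\infty,y)$, the adversary holds $(\rho t_0,b_0)$ for $t_0$ steps;*
2. *for every integer $t\in[t_0,T]$, $\mathrm{Cap}(m-1;\rho t,y/4)$ admits rates $(\rho,\beta(t))$;*
3. *$b^*:=b_0+2\int_{t_0}^{2T}\beta(t)\,dt\le y/2$.*

*Then the adversary holds $(3\rho T,b^*)$ for $T$ steps under $\mathrm{Cap}(m;\infty,y)$.*

*Proof.* The play is divided into epochs. An epoch starts at the top gap $(\lambda,0)$, and $t$ counts its steps.

The epoch opens by running strategy 1 from that gap. The promise passes to the fresh game because $U\le U'$ there.

The epoch then proceeds in phases $i=1,2,\dots$. Phase $i$ runs, from the current gap, the strategy that hypothesis 2 gives for $t=t_{i-1}$. Its length satisfies $\tau_i\le\max(\rho t_{i-1},y/4)\le t_{i-1}$, and we put $t_i=t_{i-1}+\tau_i$.

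After each step of a phase, the adversary tests whether all defenders have $L\le\lambda+2\rho t$. If so, it starts a new epoch at the top gap.

*Coordinates.* On $[t_{i-1},t_i]$ we have $\beta(t)\ge\beta(t_{i-1})/2$. So, as long as the phase promises are kept, Lemma 4 shows that gaps named in phase $i$ satisfy
$$\ell\le\lambda+\rho t_i\le\lambda+2\rho t_{i-1},\qquad u\le b_0+\sum_{j\le i}\beta(t_{j-1})\tau_j\le b^*.\tag{1}$$

*The phase promises are kept.* Suppose that the test fails after a step of phase $i$. Then some defender $z$ has $L(z)>\lambda+2\rho t_{i-1}$. The latest challenger was placed in a gap satisfying (1), so $z$ is that challenger or lies above it. Hence $U(z)\le y/2+1\le y$, and $z$ counts toward the cap of $m$.

Now take a defender from this phase with $L'\le\rho t_{i-1}$ and $U'\le y/4$. The phase began at a gap with coordinates at most $(\lambda+\rho t_{i-1},y/2)$. By Lemma 4, this defender has $L\le\lambda+2\rho t_{i-1}$ and $U\le y$. It therefore counts toward the cap and differs from $z$. There are at most $m-1$ such defenders, as required.

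*Total growth.* If the earlier epochs lasted $D$ steps in total, then $\lambda\le2\rho D$. During an opening, $\ell\le2\rho D+\rho t_0\le3\rho T$. During a phase, (1) gives $\ell\le2\rho(D+t_{i-1})\le2\rho T$. ∎

The next lemma is needed only to avoid a logarithmic loss for even $k$.

***Lemma* 8.** *There is an absolute constant $C_0$ with the following property. Let $x,y\ge1$, $\xi=\max(x,y)$ and $\psi=\xi/\min(x,y)$. If each of $\alpha\beta\xi$, $\alpha y$ and $\beta x$ is at least $C_0\log(2\psi)$, then $\mathrm{Cap}(2;x,y)$ admits rates $(\alpha,\beta)$.*

*Proof.* Assume $x\ge y$ by symmetry. If $\alpha\ge1$, use the top gap with $\tau=1$. Otherwise put $\rho=\alpha/3$. For $C_0\ge48$, we have $y\ge48$ and $\rho\ge16/y$.

During $T=\lfloor x\rfloor$ steps, the promise coincides with $\mathrm{Cap}(2;\infty,y)$. We apply Lemma 7 with $m=2$.

In the first $t_0\le y$ steps there are at most two defenders. So the case $k=2$ of Lemma 3 gives hypothesis 1 with $b_0=16/\rho$. By Lemma 5, $\mathrm{Cap}(1;\rho t,y/4)$ admits rates $(16/y,4/(\rho t))$. This gives hypothesis 2 with the function $4/(\rho t)$. For large $C_0$,
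$$b^*\le\frac{16+8\ln(8\psi)}{\rho}\le\frac{C_0\log(2\psi)}{2\alpha}\le\min\Big(\frac y2,\frac{\beta x}2\Big).$$
This gives hypothesis 3. Since $x/2\le T$, the adversary holds $(\alpha T,\beta T)$ for $T$ steps. ∎

### B.5 The induction

**Proof of Lemma 3 for $k\ge3$.** Let $K$ be a large constant depending only on $k$, and put
$$\varphi=Kf_k(a,b),\qquad \rho=\frac{\varphi}{b},\qquad T=\frac{ab}{3\varphi}.$$
We show that the adversary holds $(a,b)$ for $T$ steps under $\mathrm{Cap}(k-1;\infty,b)$. The mirror statement, Lemma 6 and the monotonicity of $f_k$ then give the lemma with $C_k=12K$.

If $\mu\le3\varphi$, then $T\le M$, and always naming the top gap or the bottom gap suffices. So assume $\mu>3\varphi$. Since $f_k\ge\mu$ whenever $\mu\le1$, we must have $\mu>1$. It follows that $f_k\ge1$, $\varphi\ge K$, $\rho<1/3$ and $T>b>3K$.

Apply Lemma 7 with $m=k-1$ and $y=b$. Naming the bottom gap gives hypothesis 1 with $b_0=t_0\le b/3$. Write $x=\rho t$ and $c=1/(48h)$. For even $k$, put $\gamma=1/(4(h-1))$. Define
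$$\beta(t)=\frac{cwb}{t}=\frac{cw\varphi}{x},\qquad w=\begin{cases}(x/a)^{\gamma}&\text{if $k$ is even},\\ 1/\Lambda&\text{if $k$ is odd}.\end{cases}$$
For $t\in[t_0,2T]$ we have $1\le\varphi/4\le x\le a$. Hence $w\le1$ and $\int_{t_0}^{2T}w\,dt/t\le4h$. This gives $b^*\le b/3+b/6=b/2$, which is hypothesis 3. Also $3\rho T=a$.

It remains to show that $\mathrm{Cap}(k-2;x,y')$ admits rates $(\rho,\beta)$, where $y'=b/4$ and $\beta=\beta(t)$. Put $\nu=\min(x,y')$, $\xi=\max(x,y')$ and $\psi=\xi/\nu$. Then $K/4\le\nu\le\xi\le M$, and
$$\rho\beta\nu=\frac{c\varphi^2w}{4\xi}.\tag{2}$$

For even $k$ we also need
$$\varphi^{h/(h-1)}\,\frac w\xi\ \ge\ K\psi^{-\gamma}.\tag{3}$$
To prove (3), note that $\varphi^{h/(h-1)}\ge KM^{1-\gamma}\mu^\gamma$, while $\xi\psi^{-\gamma}/w=\xi^{1-\gamma}\nu^\gamma(a/x)^\gamma$. If $x\le y'$, the latter is at most $b^{1-\gamma}a^\gamma$. If $x>y'$, it equals $x^{1-2\gamma}(y')^\gamma a^\gamma\le a^{1-\gamma}b^\gamma$. Both bounds are at most $M^{1-\gamma}\mu^\gamma$, because $\gamma\le1/2$.

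**Case $k=3$.** Here $\varphi=K\Lambda$. For large $K$, we have $\rho\ge4/y'$ and $\beta=cK/x\ge4/x$. Lemma 5 applies.

**Case $k=4$.** By (2) and (3), $\rho\beta\xi\ge(cK/4)\psi^{3/4}$. Next, $\rho y'=\varphi/4\ge c\varphi w=\beta x$. Since $\varphi\ge KM^{3/8}$ and $x\ge\varphi/4$,
$$\varphi w\ge\varphi\Big(\frac{\varphi}{4M}\Big)^{1/4}\ge\frac K2M^{7/32}.$$
As $\psi\le M$, all three conditions of Lemma 8 hold for large $K$.

**Case $k\ge5$.** Take $\tau=\lfloor\nu\rfloor\ge\nu/2$. During $\tau$ steps, the promise allows at most $k-2$ defenders in total. By induction, it suffices to show that
$$\rho\beta\tau\ge C_{k-2}\,f_{k-2}(\rho\tau,\beta\tau).$$
We have $\rho\tau\le\varphi\nu/y'$ and $\beta\tau\le\varphi\nu/x$. One of these bounds equals $\varphi$, and the other equals $\varphi/\psi$. By (2), it is therefore enough that
$$\frac{c\varphi^2w}{8\xi}\ge C_{k-2}\,f_{k-2}(\varphi,\varphi/\psi).\tag{4}$$

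For even $k$, we have $f_{k-2}(\varphi,\varphi/\psi)=\varphi^{1-1/(h-1)}\psi^{-\gamma}$. So (4) follows from (3) once $K\ge8C_{k-2}/c$.

For odd $k$, the bound $\varphi\le M$ gives $f_{k-2}(\varphi,\varphi/\psi)\le\varphi^{1-1/(h-1)}\Lambda^{h/2}$. Moreover,
$$\varphi^{h/(h-1)}\ge KM\Lambda^{\frac{h(h+1)}{2(h-1)}}\ge KM\Lambda^{1+h/2}.$$
Since $w/\xi\ge1/(M\Lambda)$, inequality (4) again holds once $K\ge8C_{k-2}/c$. ∎

**Proof of Theorem 2.** A protocol with $N$ queries shows at most $n=2N$ trajectories. Answer its queries according to the gap game. Every pair that it labels is then labeled in that game.

For $k\ge2$, apply Lemma 3 with $a=b=G$. Take $G=Cn^{h/(h+1)}$ for even $k$ and $G=Cn^{h/(h+1)}(\log n)^{h/2}$ for odd $k$. If $C$ is large in terms of $k$, the adversary holds $(G,G)$ for $n$ steps. At most $2Gn$ pairs are labeled, so $\eta_k(N)\le4G$.

For $k=1$, the adversary maintains that the defender has $L=1$ or $U=1$. It inserts above the defender in the first case and below it otherwise. The gap has value one, and both trajectories satisfy the invariant afterwards. Each query thus labels at most one new pair. Comparing $N$ challengers with a fixed defender attains efficiency one. ∎

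## C Proof of Theorem 3

**Upper bound.** Let $T_k(V)$ be the number of steps for which the adversary can keep naming gaps of value at most $V$ against $k$ defenders. In particular, $T_0(V)=\infty$. We claim that
$$T_k(W+W')\ge T_k(W)+\min\{T_{k-1}(W'),\lfloor W/2\rfloor\}.\tag{5}$$

First play for $T_k(W)$ steps, reaching a gap with $\ell_0+u_0\le W$. From it, run the strategy for $k-1$ defenders and value $W'$. Suppose that its promise fails after $j\le W/2$ steps. Then all $k$ defenders are new. By Lemma 4, the top and bottom gaps have values at most $\ell_0+j$ and $u_0+j$. One of these is at most $W$, so the adversary restarts the strategy there. Continuing in this way proves (5).

Fix a real $B\ge2$ and put $A_k=B(4\sqrt B)^k$. We show that
$$T_k(V)\ge BV-A_k\sqrt V.\tag{6}$$
This is trivial for $k=0$. It is also trivial for $k\ge1$ and $V\le4$, where the right side is not positive.

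Otherwise write $V=qW$ with $q=1+1/(2B)$, and induct on $k$ and then on $\lceil\log_qV\rceil$. Apply (5) with $W'=W/(2B)$. Since $A_{k-1}\sqrt{W'}\ge1$, the minimum in (5) is at least $W/2-A_{k-1}\sqrt{W'}$. Thus
$$T_k(V)\ge BV-\Big(A_k+\frac{A_{k-1}}{\sqrt{2B}}\Big)\sqrt W.$$
Now $\sqrt q-1\ge1/(5B)$ and $A_k/(5B)\ge A_{k-1}/\sqrt{2B}$, which gives (6).

Given $n$, take $B=n^{1/(k+1)}/16$ and $V=2n/B=32n^{1-1/(k+1)}$. If $B<2$, then $V>n$, and $T_k(V)\ge n$ trivially. If $B\ge2$, then $n\ge2B(16B)^k$, so $A_k\sqrt V\le n$, and (6) gives $T_k(V)\ge n$.

With $n=2N$, at most $nV$ pairs are labeled. Hence $\eta_k(N)\le2V\le128N^{1-1/(k+1)}$.

**Lower bound.** We use the following consequence of [7]. A deterministic one-pass comparison algorithm that stores $O(\log m)$ of $m$ items can return a stored item with rank at least $m/4$ from each end. The algorithm is correct for every order consistent with its comparisons. Hence its output has $L,U\ge m/4$.

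Split the first $n=ms$ trajectories into blocks of size $s=\lceil\log N\rceil$. Hold each block in turn, find its median with $O(s)$ queries [12], and pass the median to this algorithm. Keeping the stored medians sorted costs $O(\log\log N)$ further queries per block.

This uses $O(\log N)$ defenders and $O(n)$ queries, and the output has $L,U\ge n/8$. Choose $n=\Theta(N)$ so that at most $N/2$ queries are spent. Each remaining query, made against the output, labels at least $n/8$ pairs. Bounded $N$ is covered by $\eta_k(N)\ge1$. ∎

## D Proof of Corollary 1

The lower bounds follow from the brackets built in Appendix A, each of which contains an item with $L,U\ge\theta/2$.

For the upper bounds, suppose that the adversary holds $(G,G)$ for $n$ steps. Let $v$ be the output, and let $z$ be the last-arriving item that is comparable with $v$ in the final partial order.

- If $z=v$, then $L(v)\le G+1$.
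- If $v\prec z$, then every item counted by $L(v)$ was below $z$ when $z$ arrived, so $L(v)\le G$.
- If $z\prec v$, then $U(v)\le G$ in the same way.

Some linear extension gives $v$ rank $L(v)$ from the bottom, and another gives it rank $U(v)$ from the top. A deterministic algorithm behaves identically on both. Hence $D_k(n)\le G+1$. Take $G$ from the proof of Theorem 2, or $G=V$ from Appendix C. ∎
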